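\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\hb}{\bar h}
\newcommand{\lb}{\underline\ell}
\newcommand{\ql}{\underline q}
\newcommand{\qu}{\overline q}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Sc}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Dam Management under Clustered Rainfall:\\ Uniqueness and Discontinuous Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When rain arrives in clusters, a dam must be run against floods and droughts at once. Di Girolami, Ga\"igi, Ly Vath and Scotti modelled this as an optimal switching problem driven by a marked Hawkes process. Assuming the dynamic programming principle, they showed that the value function is a viscosity solution of a Hamilton--Jacobi--Bellman system. We study their model with a positive switching cost, a feasible low-flow constraint whose threshold exceeds the baseline intensity, and a Neumann condition at the empty reservoir. For every rainfall law and every strength of self-excitation, we prove the dynamic programming principle. We also show that the value function is the only solution, in a sharpened viscosity sense, among upper semicontinuous functions bounded on bounded sets. If the rainfall law has no atom at the full height of the dam, comparison for ordinary viscosity solutions holds if and only if the value function is continuous. Continuity holds for atomless laws and for large failure penalties. It fails, at high intensities, for the parameters of the original numerical study, and we compute the asymptotic size of the jumps. An example shows that two ordinary viscosity solutions can differ on an open set.
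\end{abstract}

\section{Introduction}

A mountain reservoir receives much of its water from a few storms, and storms tend to come in groups. Its manager needs water to produce electricity and to feed the river during droughts, but each stored metre increases the risk of overtopping. The control of dams is a classical subject, see Bather \cite{Bather} and Faddy \cite{Faddy}. Chevalier et al.\ \cite{Chev} treated the operation of the turbine as an optimal switching problem with diffusive inflow.

Di Girolami, Ga\"igi, Ly Vath and Scotti \cite{DGLS} replaced the diffusion by a marked Hawkes process \cite{Hawkes}. Their main result, \cite[Theorem 4.1]{DGLS}, says that the value function $v=(v_0,v_1)$ is a viscosity solution of a nonlocal Hamilton--Jacobi--Bellman (HJB) system. The dynamic programming principle (DPP) is assumed there \cite[Remark 3.3]{DGLS}, continuity of $v$ is left open, and uniqueness is not proved.

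Dynamic programming for Hawkes models has been developed in other settings, for instance for harvesting in \cite{GLS}. Li, Wang and Xi \cite{LWX} prove continuity and the DPP for controlled Hawkes jump-diffusions, with no moment or subcriticality condition. Li and Wang \cite{LW} add optimal stopping and prove comparison for bounded viscosity solutions. Wang and Pang \cite{WP} prove comparison for a stopping problem with a general kernel. The last three papers have continuous data and no exit boundary. In the dam problem, the admissible outflows change abruptly at an intensity threshold, and the process is killed when it jumps over the crest. Atoms of the rainfall law can then make the nonlocal term discontinuous inside the domain, on a set of levels that may be dense. We shall see that both continuity and the usual comparison principle can fail.

We describe our results under the standing assumptions \eqref{standing} and with a Neumann condition at the empty reservoir. Write $\pi$ for the rainfall law, $\hb$ for the height of the dam, $f$ for the running penalty, $\rho$ for the discount rate and $P$ for the cost of failure.
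\begin{itemize}
\item For every $\pi$ and every strength of self-excitation, the DPP holds and $v$ is the unique \emph{tight} viscosity solution (Proposition \ref{DPP} and Theorem \ref{main}). A tight solution is an upper semicontinuous viscosity solution for which the nonlocal term is relaxed less than usual. No growth condition is imposed.
\item If $\pi(\{\hb\})=0$, comparison for ordinary viscosity solutions holds exactly when $v$ is continuous (Theorem \ref{main}). If moreover $f$ is largest at the crest, this happens exactly when $\pi$ has no atom in $(0,\hb)$ or $\rho P\ge f(\hb)$ (Corollary \ref{sharp}).
\item As the intensity tends to infinity, the jumps of $v_0$ are given to first order by a renewal measure (Theorem \ref{jumps}). They are nonzero for the parameters used in \cite{DGLS}. For other parameters, there is an ordinary viscosity solution that differs from $v$ on an open set (Proposition \ref{nonunique}).
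\end{itemize}

Discontinuous value functions are familiar in deterministic exit problems, see Barles and Perthame \cite{BP} and Ye \cite{Ye}. Our second solution uses their distinction between leaving an open set and leaving its closure. For local equations, uniqueness with discontinuous solutions or data is studied in \cite{BJ,Soravia,BSTT}. Arguing one stratum at a time comes from the theory of stratified problems \cite{BH,BC}. Here the discontinuities are produced by the unknown itself, they need not be locally finite, and the manager can cross them in one direction only.

We also borrow the one-jump operator for piecewise deterministic processes \cite{Davis}, Soner's shifted doubling of variables \cite{Soner}, the usual choice of regime in switching systems \cite{IK}, and convergence along the graph of a function, called attentive convergence in \cite{RW}. The steps specific to this model are a family of bounded invariant regions, a time change that handles the intensity threshold, and an induction on the water level in the comparison proof.

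Section \ref{sec2} recalls the model. Section \ref{sec3} states the control problem and proves the DPP and the regularity of $v$. Section \ref{sec4} contains the main theorem, Section \ref{sec5} treats discontinuities and examples, and Section \ref{sec6} concludes.

\section{The rainfall and dam model}\label{sec2}

We follow \cite{DGLS} and write $\hb$ for their $h^{max}$. The turbine is at height $h_0$ and the safety thresholds are $h_\pm$, with $h_0<0<h_-<h_+<\hb$. Storms occur at times $\Theta_1<\Theta_2<\cdots$, and we set $\Theta_0=0$. Their sizes $z_1,z_2,\dots$ have law $\pi$, an arbitrary probability measure on $(0,\infty)$. Put $Z_t=\sum_{n\ge1}z_n\one_{\Theta_n\le t}$. The filtration satisfies the usual conditions, and the jump measure $\mathfrak p(dt,dz)$ of $Z$ has compensator $\lambda_{t-}\pi(dz)dt$.

The state $X=(H,\lambda)$ consists of the water level and the storm intensity. It solves
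\begin{equation}\label{dyn}
dH_t=-q_t\one_{H_t>0}\,dt+dZ_t,\qquad d\lambda_t=a(b-\lambda_t)\,dt+c\,dZ_t,
\end{equation}
where $q_t$ is the total outflow. It starts from
\[
x=(h,\ell)\in D:=[0,\hb)\times[b,\infty).
\]
The dam fails at $T=\inf\{t:H_t\ge\hb\}$. Replacing each $z_n$ by $z_n\wedge2\hb$ changes neither $T$ nor the state before $T$. We may therefore take the marks bounded, and the Hawkes process does not explode.

The turbine is closed ($i=0$) or open ($i=1$). When open, it produces the power $\mathcal E$ and lowers the level at rate
\[
\varphi(h)=\frac{\mathcal E}{Sg(1-\chi)(h-h_0)} .
\]
Here the surface $S$, the gravity $g$ and the efficiency $1-\chi$ are positive constants. The spillway adds an outflow of at most $\beta^{max}\sqrt{2g(h-h_0)}$.

\begin{Remark}
The dynamics at $H=0$ are not specified in \cite{DGLS}, but the numerical scheme there imposes a Neumann condition. The indicator in \eqref{dyn} is the corresponding rule: an empty reservoir stays empty until the next storm.
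\end{Remark}

\section{The dam constraints and the optimal control problem}\label{sec3}

We call $\{\ell\le\lb\}$ the \emph{dry zone} and $\{\ell>\lb\}$ the \emph{wet zone}. In the dry zone the outflow must be at least $\mu$. In regime $i$ it therefore lies between
\[
\ql_i(h,\ell)=i\varphi(h)+(\mu-i\varphi(h))^+\one_{\ell\le\lb}
\quad\text{and}\quad
\qu_i(h)=i\varphi(h)+\beta^{max}\sqrt{2g(h-h_0)} .
\]
These are the bounds in the HJB system of \cite{DGLS}. The running reward is $G_i=i\mathcal E-f$, where
\[
f(h)=f_+((h-h_+)^+)+f_-((h_--h)^+)
\]
is Lipschitz on $[0,\hb]$. Throughout the paper we assume
\begin{equation}\label{standing}
a,b,\rho,\kappa,\mathcal E,\beta^{max}>0,\qquad c,P\ge0,\qquad \lb>b,\qquad 0\le\mu\le\beta^{max}\sqrt{2g|h_0|},
\end{equation}
where $\kappa$ is the switching cost. Thus $\ql_i\le\qu_i$, both bounds are Lipschitz in $h$, and $\qu_i$ is bounded away from zero. We shall often use the following fact:
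\begin{equation}\label{Q}
\ql_i\text{ is nonincreasing in }\ell,\text{ and each }\ql_i(\cdot,\ell)\text{ is identically zero or bounded away from zero.}
\end{equation}

A control $\alpha$ consists of a predictable process $\gamma$ with values in $[0,1]$ and a nondecreasing sequence of stopping times $\tau_n\to\infty$. The regime $I_t$ starts from $I_{0-}=i$ and changes at each $\tau_n$. A switch may be made at the time of a storm. The outflow is
\[
q_t=(1-\gamma_t)\ql_{I_t}(X_t)+\gamma_t\qu_{I_t}(H_t),
\]
and \eqref{dyn} has a unique solution path by path. The value function is
\begin{equation}\label{value}
v_i(x)=\sup_\alpha\E\Big[\int_0^Te^{-\rho t}G_{I_t}(H_t)\,dt-\kappa\sum_{\tau_n<T}e^{-\rho\tau_n}-Pe^{-\rho T}\Big].
\end{equation}

For a pair $u=(u_0,u_1)$ of functions on $D$, let $\bar u$ be its extension by $-P$ to $h\ge\hb$, and put
\[
Ku_i(h,\ell)=\int\bar u_i(h+z,\ell+cz)\,\pi(dz).
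\]
Inequalities between pairs are componentwise. Upper and lower stars denote the upper and lower semicontinuous envelopes.

Since $-Pe^{-\rho T}=-P+\int_0^T\rho Pe^{-\rho t}dt$, adding $P$ to $v$ and replacing $f$ by $f-\rho P$ reduces the problem to $P=0$. The same holds for the HJB system below. \emph{In all proofs we take $P=0$ and allow $f$ to have any sign.} Set
\[
B=\frac{\max_{i,h}|G_i(h)|}{\rho},\qquad Q=\max_{[0,\hb]}\qu_1,\qquad R_0=b+\frac{cQ}a,\qquad D_R=\{(h,\ell)\in D:\ell-ch<R\}.
\]

\begin{Lemma}\label{inv}
If $R>R_0$ and $X_0\in D_R$, then $X_t\in D_R$ for all $t<T$, under every control.
\end{Lemma}
\begin{proof}
The process $\lambda-cH$ has no jumps. Its derivative is at most $a(b-\lambda)+cQ$, which is nonpositive whenever $\lambda-cH\ge R_0$.
\end{proof}

From now on $R>R_0$, and $C$ denotes constants depending only on $R$ and the data, unless a local argument indicates otherwise. The sets $D_R$ are bounded, relatively open, and exhaust $D$. On $D_R$ we have
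\begin{equation}\label{theta}
\ell\le L:=R+c\hb,\qquad \ell\le\theta(\rho+\ell),\quad\text{where }\theta:=\frac L{\rho+L}<1 .
\end{equation}
The values of $Ku$ on $D_R$ depend only on those of $u$ on $D_R$.

\subsection{The problem between two storms}

A \emph{plan} is a deterministic control $(\gamma,(t_n))$. In the absence of storms it produces a regime $i(t)$ and a path $x(t)=(h(t),\ell(t))$, where $\ell(t)=b+(\ell-b)e^{-at}$. Put $d(t)=\exp(-\int_0^t(\rho+\ell(s))ds)$.

A \emph{source} is a pair $k$ of Borel functions on $D$ with $|k|\le B$ that are Lipschitz in $\ell$ on each $D_R$, uniformly in $h$. Given a source, write $F_i=G_i+\ell k_i$ and define
\begin{equation}\label{S}
(\Sc k)_i(x)=\sup_{\text{plans}}\Big\{\int_0^\infty d(t)F_{i(t)}(x(t))\,dt-\kappa\sum_nd(t_n)\Big\}.
\end{equation}
We have $\int_0^\infty d(t)(\rho+\ell(t))dt=1$, and so $\int_0^\infty d(t)\ell(t)dt\le\theta$ for $x\in D_R$. Hence $V=\Sc k$ satisfies $|V|\le B$, and only plans with $\kappa\sum_n d(t_n)\le2B$ need be considered.

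Concatenation of plans shows that $V_i\ge V_{1-i}-\kappa$ and that, along every plan,
\begin{equation}\label{ddpp}
t\longmapsto\int_0^td(s)F_{i(s)}(x(s))\,ds-\kappa\sum_{t_n\le t}d(t_n)+d(t)V_{i(t)}(x(t))\quad\text{is nonincreasing.}
\end{equation}
This function equals $V_i(x)$ at time $0-$ and tends to the payoff of the plan. Simultaneous switches are counted one after the other.

\begin{Lemma}\label{est}
Let $k$ be a source that is $A$-Lipschitz in $\ell$ on $D_R$, and let $V=\Sc k$.
\begin{enumerate}
\item[(a)] $V$ is $(\theta A+C)$-Lipschitz in $\ell$ on $D_R$.
\item[(b)] If $(h,\ell)\in D_R$ and $0<\delta<\hb-h$, then
\[
-C(1+A)\delta\le V_i(h+\delta,\ell)-V_i(h,\ell)\le C(1+A)\delta+\theta\sup\{k_j(h',\ell')-k_j(h,\ell')\},
\]
where the supremum is over $j\in\{0,1\}$, $h'\in[h,h+\delta]$ and $\ell'\in[b,\ell]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We compare plans by changing time. Let $r:[0,\infty)\to[0,1]$ be measurable with $\int_0^\infty(1-r)dt\le C\delta$, and put $s(t)=\int_0^tr$. Consider two plans with the same initial regime, starting in $D_R$ from intensities at most $\delta$ apart. Suppose the first switches at the times $t_n$, and the second, marked by tildes, at the times $s(t_n)$. Then
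\[
|\log\tilde d(s(t))-\log d(t)|\le(\rho+L)(t-s(t))+\delta/a\le C\delta .
\]
Also $\tilde\imath(s(t))=i(t)$ for $r(t)dt$-almost every $t$. Changing variables in the second payoff, we find that the first payoff exceeds the second by at most
\begin{equation}\label{tc}
C\delta+\int_0^\infty r(t)d(t)\big[F_{i(t)}(x(t))-F_{i(t)}(\tilde x(s(t)))\big]dt .
\end{equation}

(a) Let $\ell'=\ell+\delta$, and let $\ell(\cdot)\le\ell'(\cdot)$ be the two intensity paths. By \eqref{Q}, a path of levels and regimes that is feasible from $(h,\ell)$ is feasible from $(h,\ell')$. In this direction we take $r=1$.

Conversely, take a plan from $(h,\ell')$ with levels $h(t)$. Let $t_*\le t_*'$ be the times at which $\ell(\cdot)$ and $\ell'(\cdot)$ enter the dry zone. Then $t_*'-t_*\le\delta/(a(\lb-b))$. Put
\[
r(t)=-\dot h(t)/\qu_{i(t)}(h(t))\ \text{ on }[t_*,t_*'],\qquad r(t)=1\ \text{ elsewhere},\qquad \tilde h(s(t))=h(t).
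\]
The new path is feasible from $(h,\ell)$. Indeed, before $t_*$ both paths are in the wet zone. Between $t_*$ and $s(t_*')$ the new path uses the maximal outflow. Afterwards it copies outflows that satisfy the dry constraint.

We claim that $\ell(t)\le\ell(s(t))\le\ell'(t)$. The first inequality follows from $s(t)\le t$. The second is clear if $t\le t_*$ or $t_*=t_*'$. Otherwise it follows from $\ell(t_*)\le\lb=\ell'(t_*')$ and $s(t)-t_*\ge(t-t_*')^+$.

In both directions, the two points in \eqref{tc} have the same level and intensities at most $\delta$ apart. So \eqref{tc} is at most $(\theta A+C)\delta$.

(b) From $(h+\delta,\ell)$, the maximal outflow reaches the level $h$ at a time $t\le C\delta$. By \eqref{ddpp}, $V_i(h+\delta,\ell)\ge V_i(h,\ell(t))-C\delta$. The lower bound now follows from (a).

For the upper bound, take a plan from $(h+\delta,\ell)$. Put $r(t)=0$ if $h(t)>h$ and $\ql_{i(t)}(x(t))>0$, and $r(t)=1$ otherwise. By \eqref{Q}, $\int(1-r)dt\le C\delta$. Define $\tilde h(s(t))=h(t)\wedge h$. Since $\ell(s(t))\ge\ell(t)$, property \eqref{Q} shows that this path is feasible from $(h,\ell)$. As $|\ell(s(t))-\ell(t)|\le C\delta$, the bracket in \eqref{tc} is at most
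\[
C(1+A)\delta+\ell(t)\big[k_{i(t)}(h(t),\ell(t))-k_{i(t)}(h(t)\wedge h,\ell(t))\big].
\]
Integration gives the result.
\end{proof}

By the lemma, $\Sc k$ is continuous in $\ell$ and of bounded variation in $h$. It is therefore Borel, and both $\Sc k$ and $K\Sc k$ are sources.

\subsection{Dynamic programming and regularity}

\begin{Proposition}\label{DPP}
The value function is bounded, is Lipschitz in $\ell$ on each $D_R$, and satisfies $v=\Sc Kv$ in the normalization $P=0$. For every stopping time $\sigma$, which may depend on the control,
\begin{multline*}
v_i(x)=\sup_\alpha\E\Big[\int_0^{\sigma\wedge T}e^{-\rho t}G_{I_t}(H_t)\,dt-\kappa\sum_{\tau_n\le\sigma,\ \tau_n<T}e^{-\rho\tau_n}\\
+e^{-\rho\sigma}v_{I_\sigma}(X_\sigma)\one_{\sigma<T}-Pe^{-\rho T}\one_{\sigma\ge T}\Big].
\end{multline*}
\end{Proposition}

\begin{proof}
The map $\Sc K$ is a $\theta$-contraction for the supremum norm on $D_R$. So the iterates $(\Sc K)^n0$ converge, uniformly on each $D_R$, to a fixed point $W$ with $|W|\le B$. The operator $K$ does not increase Lipschitz constants in $\ell$ on $D_R$. By Lemma \ref{est}(a), the iterates and $W$ are $C/(1-\theta)$-Lipschitz in $\ell$ there.

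Fix $x\in D_R$ and a control. Let $Y_t$ be the expression inside the expectation, with $\sigma=t$ and with $W$ in place of $v$. Put
\[
M_t=\int_{(0,t\wedge T]}\!\int e^{-\rho s}\big[\bar W_{I_{s-}}(X_{s-}+(z,cz))-W_{I_{s-}}(X_{s-})\big]\big(\mathfrak p(ds,dz)-\lambda_{s-}\pi(dz)ds\big).
\]
By Lemma \ref{inv}, $M$ is a martingale bounded in $L^2$.

We claim that $Y-M$ is nonincreasing. On an interval without storms or switches, the realized control is part of a plan. Integrate the positive function $\exp(\int_0^t\ell(s)ds)$ against the nonincreasing function \eqref{ddpp}. This shows that
\[
e^{-\rho t}W_{I_t}(X_t)+\int_0^te^{-\rho s}\big[G_{I_s}(H_s)+\lambda_s(KW-W)_{I_s}(X_s)\big]ds
\]
is nonincreasing on the interval, and its increments are those of $Y-M$. A storm changes $Y$ and $M$ by the same amount. A switch, including one made at the time of a storm, does not increase $Y$ because $W_i\ge W_{1-i}-\kappa$. This proves the claim, and hence
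\begin{equation}\label{sandwich}
W_i(x)\ge\E Y_\sigma\ge\E Y_\infty .
\end{equation}
The last term is the expected payoff in \eqref{value}.

For the converse we use measurable selection \cite[Proposition 7.50]{BS}: if a Borel function on a product of two Borel spaces has a finite supremum in the second variable, then for each $\eps>0$ it has a universally measurable $\eps$-maximizer. Plans form a Borel subset of $L^1(e^{-t}dt)\times[0,\infty]^{\mathbb N}$, and the payoff in \eqref{S} is Borel in the initial data and the plan. Select $\eps$-optimal plans for $k=KW$. At time $0$ and after each storm, follow the plan selected at the current state and regime. This control is admissible since the filtration is complete.

Given the past at a storm, the waiting time to the next one has survival function $\exp(-\int_0^t\ell(s)ds)$, and the next mark is independent with law $\pi$. So the payoff in \eqref{S} is the expected reward until the next storm plus the expected discounted value of $\bar W$ after it. By \eqref{theta}, $\E[e^{-\rho\Theta_n}\one_{\Theta_n<T}]\le\theta^n$. Summing over the storms gives $\E Y_\infty\ge W_i(x)-\eps/(1-\theta)$. Thus $v=W$, and taking suprema in \eqref{sandwich} gives the DPP.
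\end{proof}

Define $\omega(\delta)=\sup\{\pi([s,t)):0<s\le t\le\hb,\ t-s\le\delta\}$.

\begin{Proposition}\label{reg}
The value function is right-continuous in $h$ and upper semicontinuous on $D$. For $(h,\ell)\in D_R$ and $0<\delta<\hb-h$,
\begin{equation}\label{mod}
-C\delta\le v_i(h+\delta,\ell)-v_i(h,\ell)\le C\delta+C(\max f-\rho P)^+\omega(\delta).
\end{equation}
In particular, $v$ is continuous on $D$ if $\pi$ has no atom in $(0,\hb)$. It is Lipschitz on bounded subsets of $D$ if $\rho P\ge\max f$ or if $\pi$ has a bounded density.
\end{Proposition}

\begin{proof}
If a source $u$ is right-continuous in $h$, so are $\bar u$ and $Ku$. The Lipschitz bound in $\ell$ makes the right-continuity of $Ku$ locally uniform in $\ell$. By Lemma \ref{est}(b), $\Sc Ku$ is right-continuous. Hence so are the iterates $(\Sc K)^n0$ and their limit $v$.

The lower bound in \eqref{mod} follows from Lemma \ref{est}(b). It shows that left limits exist and satisfy $v_i(h-,\ell)\le v_i(h,\ell)$. So $v$ is upper semicontinuous.

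Let $\Delta\ge0$ be the supremum of $v_j(h',\ell)-v_j(h,\ell)$ over $j$, $(h,\ell)\in D_R$ and $h'\in[h,h+\delta]\cap[0,\hb)$. Never switching gives $v\ge-(\max f)^+/\rho$. Separating the marks in $[\hb-h',\hb-h)$, we get
\[
Kv_j(h',\ell)-Kv_j(h,\ell)\le\Delta+\rho^{-1}(\max f)^+\omega(\delta).
\]
Lemma \ref{est}(b) yields $\Delta\le C\delta+\theta\Delta+\rho^{-1}(\max f)^+\omega(\delta)$, which proves the upper bound.
\end{proof}

The HJB system of \cite{DGLS} can be written as
\begin{equation}\label{HJB}
\min\big\{(\rho+\ell)u_i+\Hc_i(x,\nabla u_i)-G_i-\ell Ku_i\ ;\ u_i-u_{1-i}+\kappa\big\}=0,\qquad i=0,1,
\end{equation}
where
\[
\Hc_i(x,p)=a(\ell-b)p_2+\min\{qp_1:\ \ql_i(x)\le q\le\qu_i(h)\}.
\]
The failure value $-P$ enters through $K$. We add the condition $\partial_hu_i=0$ at $h=0$.

\section{Characterization as viscosity solution}\label{sec4}

All sub- and supersolutions are pairs of Borel functions that are bounded on bounded subsets of $D$. Local extrema are relative to $D$, and test functions $\phi$ are of class $C^1$.

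We first define the inequalities with a given pair $k$ in place of $Ku$. We call $u$ a \emph{subsolution for $k$} if
\[
\min\big\{(\rho+\ell)u_i^*(x)+\Hc_i(x,\nabla\phi(x))-G_i(h)-\ell k_i(x)\ ;\ u_i^*(x)-u^*_{1-i}(x)+\kappa\big\}\le0
\]
whenever $u_i^*-\phi$ has a local maximum at $x=(h,\ell)$, with $\partial_h\phi(x)<0$ if $h=0$. We call $u$ a \emph{supersolution for $k$} if the reverse inequality holds, with $u_*$ in place of $u^*$, whenever $u_{i*}-\phi$ has a local minimum at $x$, with $\partial_h\phi(x)>0$ if $h=0$. The restrictions at $h=0$ are the usual viscosity form of the Neumann condition.

\begin{Definition}
Put
\begin{gather*}
K^+u_i(x)=\int(\bar u_i)^*(x+(z,cz))\,\pi(dz),\qquad K^-u_i(x)=\int(\bar u_i)_*(x+(z,cz))\,\pi(dz),\\
K^\sharp u_i(x)=\limsup_{y\to x,\ u_i(y)\to u_i(x)}Ku_i(y),
\end{gather*}
where $y=x$ is allowed in the upper limit.
\begin{enumerate}
\item[(a)] An \emph{ordinary subsolution} is a subsolution $u$ for $K^+u$. An \emph{ordinary supersolution} is a supersolution $u$ for $K^-u$.
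\item[(b)] A \emph{tight subsolution} is an upper semicontinuous subsolution $u$ for $K^\sharp u$. A \emph{tight supersolution} is an upper semicontinuous supersolution $u$ for $(Ku)_*$.
\end{enumerate}
In each sense, a solution is both a subsolution and a supersolution.
\end{Definition}

Part (a) is the standard notion, with the exterior value treated as in \cite{BCI}. By monotonicity of the integral, it gives the inequalities in the form used in \cite{DGLS}, where a test function touching $\bar u_i$ globally is put in the nonlocal term. By Fatou's lemma, $K^+u$ is upper and $K^-u$ is lower semicontinuous. Therefore
\[
K^-u\le(Ku)_*\le Ku\le K^\sharp u\le(Ku)^*\le K^+u,
\]
and tight solutions are ordinary solutions. The two notions agree when $u$ is continuous and $\pi$ has no atoms.

\begin{Lemma}\label{frozen}
Let $k$ be a source and $V=\Sc k$.
\begin{enumerate}
\item[(a)] $V$ is a supersolution for $k_*$. It is a subsolution for the pair $k^\sharp$ given by
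\[
k_i^\sharp(x)=\limsup_{y\to x,\ V_i(y)\to V_i^*(x)}k_i(y).
\]
\item[(b)] If $k$ and $w$ are lower semicontinuous and $w$ is a supersolution for $k$ on $D_R$, then $w\ge V$ on $D_R$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (a), note that a path starting with intensity $\ell$ stays for a while in the zone, wet or dry, that contains $\ell$. Since $V$ is Lipschitz in $\ell$, its envelopes at $x=(h,\ell)$ can be computed along points of intensity $\ell$.

\emph{Supersolution property.} Clearly $V_{i*}\ge(V_{1-i})_*-\kappa$. Let $V_{i*}-\phi$ have a local minimum equal to $0$ at $x$. Suppose first that $h>0$. Take $x^n=(h^n,\ell)\to x$ with $V_i(x^n)\to V_{i*}(x)$. Apply \eqref{ddpp} from $x^n$ on $[0,t]$, with no switch and with $\gamma\equiv0$ or $\gamma\equiv1$. Let $n\to\infty$, divide by $t$, and let $t\to0$. We obtain
\begin{equation}\label{superq}
(\rho+\ell)\phi(x)+a(\ell-b)\partial_\ell\phi(x)+q\,\partial_h\phi(x)\ge F_{i*}(x)
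\end{equation}
for $q=\ql_i(x)$ and for $q=\qu_i(h)$, as required. If $h=0$, then $V_{i*}(x)=V_i(x)$ by the lower bound in Lemma \ref{est}(b). The path from $x$ stays at level $0$ and gives \eqref{superq} with $q=0$. This suffices because $\partial_h\phi(x)>0$.

\emph{Subsolution property.} Let $V_i^*-\phi$ have a local maximum equal to $0$ at $x$, and suppose that $V_i^*(x)>V_{1-i}^*(x)-\kappa$. For small $t>0$, choose $x^t=(h^t,\ell)$ with
\[
|h^t-h|+|V_i(x^t)-V_i^*(x)|\le t^2,
\]
and a $t^2$-optimal plan from $x^t$. By \eqref{ddpp}, a first switch at a time $s\le t$ would give $V_{1-i}(x(s))-\kappa\ge V_i^*(x)-Ct$. This is impossible for small $t$. So there is no switch on $[0,t]$, and \eqref{ddpp} gives $V_i(x(s))\ge V_i^*(x)-Ct$ there.

It follows that $V_i(x(s))\to V_i^*(x)$, and hence $k_i(x(s))\le k_i^\sharp(x)+o(1)$, uniformly in $s\le t$ as $t\to0$. Moreover,
\[
\phi(x^t)-Ct^2\le\int_0^td(s)F_i(x(s))\,ds+d(t)\phi(x(t)).
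\]
Along the path, $-\dot x\cdot\nabla\phi\ge\Hc_i(x(s),\nabla\phi)$ almost everywhere. At level $0$ this holds because $\partial_h\phi<0$. Apply the chain rule to $d(s)\phi(x(s))$, divide by $t$, and let $t\to0$. The subsolution inequality follows.

(b) Fix a regime $i$ and a path $x(t)$ in $D_R$ on a compact time interval without switches. Let
\[
\zeta_\eps(t)=\min_y\Big\{w_i(y)+\frac{|y-x(t)|^2}{2\eps}-\eps y_1\Big\},
\]
where $y=(y_1,y_2)$ ranges over a compact neighbourhood of the path in $D_R$. Let $y$ be a minimizer and $p=(x(t)-y)/\eps$. The quantity $\eps|p|^2$ is uniformly bounded. By lower semicontinuity, for each $t$,
\[
y\to x(t),\qquad w_i(y)\to w_i(x(t)),\qquad \eps|p|^2\to0\qquad(\eps\to0).
\]
The test function at $y$ has gradient $p+(\eps,0)$, whose first component is positive if $y_1=0$. So the supersolution inequalities apply. The second of them gives $w_i\ge w_{1-i}-\kappa$ at $x(t)$ in the limit, and thus everywhere in $D_R$.

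Suppose the path lies in a single zone. For small $\eps$ and almost every $t$,
\[
\zeta_\eps'(t)=p\cdot\dot x(t)\le-\Hc_i(y,p)+C\eps|p|^2\le(\rho+y_2)w_i(y)-F_i(y)+C\eps|p|^2+C\eps .
\]
We check the first inequality. If $h(t)>0$, the outflow is within $C|y-x(t)|$ of $[\ql_i(y),\qu_i(y_1)]$. Indeed, $y$ is wet when the path is wet, and dry outflows are allowed in both zones. If $h(t)=0$, then $\dot h(t)=0$ almost everywhere and $p_1\le0$, so $\min_qqp_1\le0$.

Integrating and applying Fatou's lemma, we obtain for $s<t$
\[
w_i(x(t))-w_i(x(s))\le\int_s^t\big[(\rho+\ell(r))w_i(x(r))-F_i(x(r))\big]dr .
\]
By lower semicontinuity this extends up to the time of entry into the dry zone, and then across it by addition. Together with $w_i\ge w_{1-i}-\kappa$, it shows that \eqref{ddpp} holds with $w$ in place of $V$. Since $w$ is bounded on $D_R$, it dominates the payoff of every plan.
\end{proof}

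\subsection{Comparison}

We record some consequences of Propositions \ref{DPP} and \ref{reg}. A left limit at $h=0$ is read as the value at $0$. By dominated convergence, $Kv$ is right-continuous in $h$ and has left limits, also at $\hb$. These limits are locally uniform in $\ell$. Thus
\begin{equation}\label{env}
\begin{gathered}
v_*(h,\ell)=v(h-,\ell),\qquad (Kv)^*(h,\ell)=\max\{Kv(h-,\ell),Kv(h,\ell)\},\\
(Kv)_*(h,\ell)=\min\{Kv(h-,\ell),Kv(h,\ell)\}.
\end{gathered}
\end{equation}
We shall also consider the condition
\begin{equation}\label{cont}
v\text{ is continuous on }D\quad\text{and}\quad\pi(\{\hb\})=0 .
\end{equation}
Under \eqref{cont}, $\bar v$ can jump only at the crest, and
\[
Kv_i(h-,\ell)-Kv_i(h,\ell)=\pi(\{\hb-h\})\,\big[v_i(\hb-,\ell+c(\hb-h))+P\big],\qquad 0\le h<\hb .
\]
Consequently, under \eqref{cont},
\begin{equation}\label{same}
K^+v=(Kv)^*,\qquad K^-v=(Kv)_* .
\end{equation}

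\begin{Proposition}\label{comp}
\leavevmode
\begin{enumerate}
\item[(T)] Every tight subsolution $u$ and tight supersolution $w$ satisfy $u\le v\le w$.
\item[(O)] Under \eqref{cont}, every ordinary subsolution $u$ and ordinary supersolution $w$ satisfy $u^*\le v\le w_*$.
\end{enumerate}
\end{Proposition}

\begin{proof}
We treat the two cases together. In case (O), replace $u$ by $u^*$ and $w$ by $w_*$. Fix $R$ and write $F_i=G_i+\ell Kv_i$.

\emph{Step 1: supersolutions.} Let $m=\max_i\sup_{D_R}(v_i-w_i)^+$. On $D_R$, the nonlocal term for $w$ is at least $(Kv)_*-m$; in case (O) this uses \eqref{same}. By \eqref{theta}, $w_*+\theta m$ is a supersolution for the source $(Kv)_*$ on $D_R$. Lemma \ref{frozen}(b) gives
\[
w_*+\theta m\ge V:=\Sc\big((Kv)_*\big)\quad\text{on }D_R .
\]

We show that $V\ge v_*$. Run the same plan from $(h,\ell)$ and from $(h',\ell)$, and let $h'\downarrow h$. The level equation is Lipschitz until the reservoir empties. So $h'(t)\to h(t)$, and at each time either $h'(t)>h(t)$ or both are zero. By right-continuity and \eqref{env}, $F_*(x'(t))\to F(x(t))$. Dominated convergence gives $V(h+,\ell)\ge v(h,\ell)$. Apply this at levels increasing to a given $h>0$, and use the lower bound in Lemma \ref{est}(b). We get $V(h,\ell)\ge v(h-,\ell)$. Also $V(0,\ell)=v(0,\ell)$, since $F_*=F$ at level $0$.

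Therefore $w_*\ge v_*-\theta m$ on $D_R$. In case (O) we have $v_*=v$. In case (T) we take upper envelopes and use $w\ge(w_*)^*$ and $(v_*)^*=v$. In both cases $m\le\theta m$, so $m=0$.

\emph{Step 2: subsolutions, reduction to a strip.} Now let $m=\max_i\sup_{D_R}(u_i-v_i)^+$ and $\hat u=u-\theta m$. On $D_R$, the nonlocal term for $u$ is at most $(Kv)^*+m$. At a test point $x\in D_R$ where $u_i>u_{1-i}-\kappa$, we thus have
\begin{equation}\label{sub}
(\rho+\ell)\hat u_i(x)+\Hc_i(x,\nabla\phi(x))\le F_i^*(x).
\end{equation}

Fix $\eta>0$. The map $h\mapsto F(h,\cdot)\in C([b,L])^2$ is right-continuous with left limits. So there are levels $0=\xi_0<\dots<\xi_J=\hb$ such that its oscillation on each $[\xi_j,\xi_{j+1})$ is at most $\rho\eta$. We shall prove that $\hat u\le v+\eta$ on $D_R$. This gives $m\le\theta m+\eta$ for every $\eta$, and hence $m=0$.

Suppose not. Let $j$ be the smallest index for which the inequality fails in
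\[
\Sigma=D_R\cap\{\xi_j\le h<\xi_{j+1}\}.
\]
Let $\underline v$ be the lower semicontinuous envelope of $v|_\Sigma$. It equals $v$ for $h=\xi_j$ and $v_*$ for $h>\xi_j$. Define
\[
\Psi(h,\ell)=\frac1{\xi_{j+1}-h}+\frac{((\ell-ch-R_0)^+)^2}{R-\ell+ch}.
\]
Its sublevel sets in $\Sigma$ are compact, and $\partial_\ell\Psi\ge0$. As in Lemma \ref{inv}, $q\,\partial_h\Psi+a(\ell-b)\partial_\ell\Psi\ge0$ for $0\le q\le Q$. So
\begin{equation}\label{bar}
\Hc_i(x,p+\nu\nabla\Psi(x))\ge\Hc_i(x,p)\qquad(\nu>0).
\end{equation}
For small $\nu$, the function $\hat u_i-\underline v_i-\nu\Psi$ attains a maximum larger than $\eta$ over $\{0,1\}\times\Sigma$, at some $(i,\hat x)$ with $\hat x=(\hat h,\hat\ell)$. In particular,
\begin{equation}\label{gap}
\hat u_i(\hat x)>\underline v_i(\hat x)+\eta .
\end{equation}

We may assume that $u_i(\hat x)>u_{1-i}(\hat x)-\kappa$. Otherwise $(1-i,\hat x)$ is also a maximizer, because $\underline v_i\ge\underline v_{1-i}-\kappa$, and it has the required property because $\kappa>0$. By upper semicontinuity of $u_{1-i}$, the strict inequality persists along any sequence $x\to\hat x$ with $u_i(x)\to u_i(\hat x)$.

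Let $A$ be the Lipschitz constant of $v$ in $\ell$ on $D_R$, and fix $N>2A$.

\emph{Step 3: the case $\hat h>\xi_j$.} Maximize
\[
\hat u_i(x)-v_{i*}(y)-\nu\Psi(x)-|x-\hat x|^2-\frac{|x+(0,N\eps)-y|^2}{2\eps}
\]
over $x,y$ in a compact neighbourhood of $\hat x$ in $\Sigma\cap\{h>\xi_j\}$. At a maximizer put $p=(x+(0,N\eps)-y)/\eps$. Compare with the pair $(\hat x,\hat x+(0,N\eps))$ and use semicontinuity. As $\eps\to0$, this gives
\[
x,y\to\hat x,\qquad u_i(x)\to u_i(\hat x),\qquad v_{i*}(y)\to v_{i*}(\hat x),\qquad\eps|p|^2\to0 .
\]
Replacing $y_2$ by $x_2+N\eps$ shows that $|p_2|\le2A$, so $y_2>x_2$. By \eqref{Q}, the threshold then contributes with the favourable sign:
\[
\Hc_i(y,p)\le\Hc_i(x,p)+C|x-y||p|=\Hc_i(x,p)+o(1).
\]
By Lemma \ref{frozen}(a), $(\rho+y_2)v_{i*}(y)+\Hc_i(y,p)\ge F_{i*}(y)$. Subtract this from \eqref{sub} and use \eqref{bar}. In the limit,
\[
(\rho+\hat\ell)(\hat u_i-v_{i*})(\hat x)\le F_i^*(\hat x)-F_{i*}(\hat x)\le\rho\eta ,
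\]
which contradicts \eqref{gap}.

\emph{Step 4: the case $\hat h=\xi_j$.} Put $\psi_\eps(h)=(h-\xi_j)/\eps$ if $j\ge1$, and $\psi_\eps(h)=h^2/\eps-\eps h$ if $j=0$. Maximize
\[
\hat u_i(x)-v_i(\xi_j,y_2)-\nu\Psi(\xi_j,x_2)-(x_2-\hat\ell)^2-\frac{(x_2+N\eps-y_2)^2}{2\eps}-\psi_\eps(x_1)
\]
over $x$ and $y=(\xi_j,y_2)$ in a compact neighbourhood of $\hat x$ in $\Sigma$. Put $p_2=(x_2+N\eps-y_2)/\eps$. As in Step 3, we have $x,y\to\hat x$, $u_i(x)\to u_i(\hat x)$, $|p_2|\le2A$ and $y_2>x_2$.

Suppose $j\ge1$. By minimality of $j$, upper semicontinuity of $v$ and \eqref{gap},
\[
\limsup_{x'\to\hat x,\ x'_1<\xi_j}\hat u_i(x')\le v_i(\hat x)+\eta<\hat u_i(\hat x).
\]
So, for small $\eps$, the values of $u_i$ near $\hat x$ at levels below $\xi_j$ are smaller than $u_i(x)$ by a fixed amount. This has two consequences. First, $x$ is a local maximum point relative to $D$, even if $x_1=\xi_j$. Second, levels below $\xi_j$ do not contribute to $K^\sharp u_i(x)$, so that
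\begin{equation}\label{onesided}
K^\sharp u_i(x)\le Kv_i(\hat x)+m+o(1).
\end{equation}
Now \eqref{sub} applies with $\partial_h\phi=1/\eps$ and shows that $\ql_i(x)/\eps$ is bounded. By \eqref{Q}, $\ql_i(x)=0$ for small $\eps$. Since $y_2>x_2$, any level can be held constant for a short time from the intensity $y_2$ in regime $i$.

Suppose $j=0$. Then \eqref{sub} applies because $\psi_\eps'(0)<0$, and $\partial_h\phi\ge-\eps$. The function $F$ is continuous at $\hat x$, and the level $0$ is held automatically.

In all cases we obtain
\begin{equation}\label{line1}
(\rho+x_2)\hat u_i(x)+a(x_2-b)p_2\le\Gamma+o(1),
\end{equation}
where $\Gamma=F_i^*(\hat x)$ in case (O), and $\Gamma=F_i(\hat x)$ in case (T). For $j\ge1$, the latter uses \eqref{onesided}.

Next apply \eqref{ddpp} to the plan that holds the level $\xi_j$ from $y$. The function $v_i(\xi_j,\cdot)$ is touched from below at $y_2$ by a parabola of slope $p_2$. Therefore
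\begin{equation}\label{line2}
(\rho+y_2)v_i(y)+a(y_2-b)p_2\ge F_i(y).
\end{equation}
In case (O) with $j\ge1$, we may also hold a level $h<\xi_j$ and let $h\uparrow\xi_j$ in \eqref{ddpp}. Since $v$ is continuous, this gives \eqref{line2} with $F_i(\xi_j-,y_2)$ on the right. By \eqref{env}, in all cases the left side of \eqref{line2} is at least $\Gamma+o(1)$. Subtracting from \eqref{line1} gives $\hat u_i(\hat x)\le v_i(\hat x)$, which contradicts \eqref{gap}.

Since $R$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Existence and uniqueness of solutions}

We say that \emph{ordinary comparison holds} if $u^*\le w_*$ on $D$ for every ordinary subsolution $u$ and ordinary supersolution $w$.

\begin{Theorem}\label{main}
Assume \eqref{standing}, and let $\pi$ be any probability measure on $(0,\infty)$. Consider \eqref{HJB} with the Neumann condition at $h=0$, among functions bounded on bounded subsets of $D$.
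\begin{enumerate}
\item[(i)] The value function $v$ is a tight solution, and hence an ordinary viscosity solution.
\item[(ii)] Every tight subsolution lies below $v$ and every tight supersolution lies above $v$. In particular, $v$ is the unique tight solution.
\item[(iii)] Suppose $\pi(\{\hb\})=0$. Then ordinary comparison holds if and only if $v$ is continuous on $D$, and in that case $v$ is the unique ordinary solution. This is so whenever $\pi$ has no atom in $(0,\hb)$ or $\rho P\ge\max f$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Propositions \ref{DPP} and \ref{reg}, $v=\Sc Kv$ and $v=v^*$. Lemma \ref{frozen}(a) with $k=Kv$ gives (i). Part (ii) is Proposition \ref{comp}(T). If ordinary comparison holds, applying it to $u=w=v$ shows that $v$ is continuous. The converse is Proposition \ref{comp}(O). The last assertion follows from Proposition \ref{reg}.
\end{proof}

\section{Discontinuities and examples}\label{sec5}

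\subsection{The size of the jumps}

Let $U=\sum_{n\ge0}\pi^{*n}$ be the renewal measure of the storm sizes.

\begin{Theorem}\label{jumps}
For every $h\in(0,\hb)$,
\[
\lim_{\ell\to\infty}\ell\,\big[v_0(h,\ell)-v_0(h-,\ell)\big]=(f(\hb)-\rho P)^+\;U(\{\hb-h\}).
\]
\end{Theorem}

\begin{proof}
The variables $e_n=\int_{\Theta_{n-1}}^{\Theta_n}\lambda_tdt$ are independent standard exponentials, independent of the marks. The proof of Proposition \ref{DPP} shows that $v$ does not depend on the probability space. So we may construct the storms for all $\ell$ from one sequence $(e_n,z_n)$. Put
\[
S_n=z_1+\dots+z_n,\qquad n_*=\min\{n:S_n>\hb+1\},\qquad\Lambda=e_1+\dots+e_{n_*}.
\]
Then $\E\Lambda=\E n_*<\infty$.

Let $t_*=\min\{1/a,1/Q\}$. On $[0,t_*]$ we have $\lambda_t\ge\ell/3$, and the total outflow is at most $1$. Hence $T\le\Theta_{n_*}\le3\Lambda/\ell$ whenever $3\Lambda/\ell\le t_*$. In the other case $\ell<3\Lambda/t_*$. So, under every control,
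\begin{equation}\label{dom}
\ell\int_0^Te^{-\rho t}dt\le C\Lambda ,
\end{equation}
with $C$ independent of $\ell$.

Fix the sequence $(e_n,z_n)$ and let $\ell\to\infty$. The following estimates are uniform over controls and over initial levels in $[h-1/\ell,h]$. We have $\ell(\Theta_n-\Theta_{n-1})\to e_n$ for $n\le n_*$, and the total outflow before $T$ tends to zero. For large $\ell$, the dam thus survives each storm with $h+S_n<\hb$ and does not survive one with $h+S_n>\hb$. Only a \emph{borderline} storm, with $h+S_n=\hb$, is in doubt. Put
\[
\Xi=-\sum_{n\ge0:\ h+S_n<\hb}e_{n+1}f(h+S_n),\qquad \Xi'=\sum_{n:\ h+S_n=\hb}e_{n+1},
\]
so that $\E\Xi'=U(\{\hb-h\})$. If there is no switch before $T$, then $\ell$ times the realized payoff is
\[
\Xi-f(\hb)\,\Xi'\,\one_{\{\text{the borderline storm is survived}\}}+o(1).
\]
If there is a switch before $T$, it is at most $C\Lambda-\ell\kappa e^{-\rho T}$, which tends to $-\infty$.

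From a level below $h$, the borderline storm is always survived. From the level $h$, it is survived under $\gamma\equiv1$. It is fatal under $\gamma\equiv0$, because for large $\ell$ the intensity stays in the wet zone until $T$. By \eqref{dom} we may pass to expectations, both in the upper bounds and for these two controls. This gives
\[
\ell\,v_0(h-,\ell)\to\E\Xi-f(\hb)\E\Xi',\qquad \ell\,v_0(h,\ell)\to\E\Xi+\max\{0,-f(\hb)\}\,\E\Xi' .
\]
The difference is $f(\hb)^+\E\Xi'$, as claimed.
\end{proof}

When $\rho P<f(\hb)$, failure is cheaper than standing idle at the crest. The manager can lower the level but cannot raise it, so the option of failing at the borderline storm is lost just below $h$.

\begin{Corollary}\label{sharp}
Suppose $\pi(\{\hb\})=0$ and $f(\hb)=\max f$. The following are equivalent:
\begin{enumerate}
\item[(a)] ordinary comparison holds;
\item[(b)] $v$ is continuous on $D$;
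\item[(c)] $\pi$ has no atom in $(0,\hb)$, or $\rho P\ge f(\hb)$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Theorem \ref{main}(iii) shows that (a) and (b) are equivalent and follow from (c). If (c) fails, take an atom $z\in(0,\hb)$. Theorem \ref{jumps} at $h=\hb-z$ shows that (b) fails.
\end{proof}

\subsection{Two examples}

The numerical study in \cite[Section 5]{DGLS} satisfies \eqref{standing}. It uses
\[
\hb=100,\quad h_+=80,\quad h_-=50,\quad f_\pm(s)=5\cdot10^{-4}s^2,\quad\rho=0.2,\quad P=0,
\]
and $\pi=0.5\,\delta_{10}+0.4\,\delta_{15}+0.1\,\delta_{20}$. Here $f(\hb)=0.2$. By Theorem \ref{jumps}, $v_0$ jumps at each of the levels $5,10,\dots,90$ for all large $\ell$. Some of the constants are as follows.
\begin{center}
\begin{tabular}{|c|ccccc|}
\hline
$h$&90&85&80&75&70\\ \hline
$\lim_{\ell\to\infty}\ell\,[v_0(h,\ell)-v_0(h-,\ell)]$&0.1&0.08&0.07&0.08&0.077\\ \hline
\end{tabular}
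\end{center}
So ordinary comparison fails for these parameters, while Theorem \ref{main}(ii) still characterizes $v$. The discontinuities persist for every $P<1$. Since $\max f=1.25$, ordinary comparison holds for $P\ge6.25$. Theorem \ref{jumps} is asymptotic, and does not say whether jumps occur in the range $\ell\le3$ computed in \cite{DGLS}.

Our second example shows that ordinary solutions need not be unique, even up to a null set.

\begin{Proposition}\label{nonunique}
Let $\pi=\delta_z$ with $z=\hb/2<h_+$. Let $P=0$, $f_-=0$, $f_+(s)=s$, $\mu>0$ and $\kappa\ge\mathcal E/\rho$. For all large $c$, there is a bounded ordinary solution $\tilde v$ with $\tilde v_0<v_0$ on a neighbourhood of $(0,b)$ in $D$.
\end{Proposition}

\begin{proof}
Let $\tilde v$ be the value function on $[0,\hb]\times[b,\infty)$ when failure occurs at $\inf\{t:H_t>\hb\}$. Its nonlocal operator is $\tilde Ku(h,\ell)=u(h+z,\ell+cz)\one_{h\le z}$. The proofs of Lemmas \ref{inv} and \ref{est} and of Proposition \ref{DPP} apply unchanged, so $\tilde v=\Sc\tilde K\tilde v$.

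Since $\tilde K\tilde v=0$ for $h>z$, Lemma \ref{est} shows that $\tilde v$ is continuous at the crest. Its restriction to $D$ therefore satisfies $K^-\tilde v\le\tilde K\tilde v\le K^+\tilde v$. By Lemma \ref{frozen}(a) and the semicontinuity of $K^\pm\tilde v$, it is an ordinary solution.

Below, $C_1,C_2>0$ do not depend on $c$. To bound $v_0(0,b)$, never switch and take $\gamma\equiv0$. The first storm leads to $(z,b+cz)$, and the level stays at $z$ while the intensity is in the wet zone. A second storm in that period ends the problem with payoff $0$. The probability of no such storm is at most $\exp(-(b+cz-\lb)/a)$. Hence
\[
v_0(0,b)\ge-C_1e^{-cz/a}.
\]

Now consider $\tilde v_0(h,\ell)$ with $h\le\mu$ and $\ell\le\lb$. Since $\kappa\ge\mathcal E/\rho$, the revenue never exceeds the cost of the first switch. So the payoff is at most minus the accumulated penalty. For $c\ge1$, the event
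\[
\{1\le\Theta_1\le2,\quad\Theta_2-\Theta_1\le1/c,\quad\Theta_3-\Theta_2>1/c\}
\]
has probability at least $e^{-\lb}(1-e^{-b})(1-\exp(-ze^{-a}))\,e^{-\lb-2z}$. On this event, the low-flow constraint empties the reservoir by the first storm. Under every control, the dam then survives the second storm, and $H\ge\hb-2Q/c$ on $[\Theta_2,\Theta_2+1/c]$. Thus, for large $c$,
\[
\tilde v_0(h,\ell)\le-C_2/c<-C_1e^{-cz/a}\le v_0(0,b).
\]
By Propositions \ref{DPP} and \ref{reg}, $v_0$ is continuous at $(0,b)$. This completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec6}

Under \eqref{standing} and the Neumann convention, the HJB system read in the tight sense determines the value of the dam for every rainfall law and every strength of self-excitation. The ordinary viscosity formulation is enough for atomless laws. It is also enough when $\rho P\ge\max f$ and $\pi(\{\hb\})=0$. With discrete storm sizes and a cheap failure, it may lose both comparison and uniqueness.

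This matters for computation, because the usual convergence proof for monotone schemes relies on ordinary comparison. We have not studied which solution such a scheme selects when comparison fails. Nor have we decided whether $v$ is continuous when $\pi$ has atoms in $(0,\hb)$ and $f(\hb)\le\rho P<\max f$, although parts (i) and (ii) of Theorem \ref{main} cover that range.

\end{document}
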